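\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\AND}{AND}

\title{Two Hyperplanes Have No Polynomial-Size Coresets:\\
Lower Bounds for Projective Clustering and Applications}
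\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In $(j,k)$-projective clustering, a point set in $\R^d$ is to be fitted by $k$ flats of dimension $j$. One flat admits coresets of size polynomial in $j$, whereas the published constructions for two or more flats on integer inputs are at least exponential in $j$. We prove that polynomial size is impossible, already for two hyperplanes and points with coordinates in $\{0,1\}$. For every fixed $k\ge2$ we construct $j^{\,k\cdot 2^{\Omega(\sqrt{\log\log j})}}$ Boolean points, none of which can be omitted from a coreset. This holds for sums of distances, sums of squared distances and the maximum distance, and even when a quasi-polynomial approximation factor is allowed. The same bound applies to total sensitivity and to the number of bits in an arbitrary sketch. We also obtain superpolynomial space lower bounds for one-pass algorithms that merely estimate the optimal cost, both for two hyperplanes and for mixed linear regression under least squares and the standard $M$-estimators. In contrast, polynomial space suffices to decide whether the optimal cost of two hyperplanes is zero. The proof constructs two real polynomials of sublinear degree on the Boolean cube that both equal $1$ at one point, while at every other point one of them is zero or extremely small.
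\end{abstract}

\section{INTRODUCTION}
A coreset replaces a dataset by a small weighted subset on which every candidate solution has roughly its original cost. Coresets can be merged and recompressed, so a bound on their size yields streaming and distributed algorithms as well as faster offline ones. For high-dimensional data, the first thing to ask about a fitting problem is therefore whether it has coresets of size polynomial in the number of parameters of the model.

We study this question for \emph{$(j,k)$-projective clustering}. The input is a set $P$ of $n$ points in $\R^d$, and a query is a set $\calF$ of $k$ affine subspaces (flats) of dimension $j$. Each point pays its distance to the nearest flat, and the payments are aggregated by an $\ell_z$ norm. The case $j=0$ contains $k$-median, $k$-means and $k$-center. The case $k=1$ contains principal component analysis. The case $j=d-1$ is hyperplane clustering, the geometric form of mixed linear regression. For fixed finite $z$, coresets of size $\poly(j,k,1/\eps)$ exist when $j=0$ and when $k=1$. We show that this fails for $k=2$, even if all coordinates are $0$ or $1$.

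\subsection{Related Work}
Har-Peled~\cite{HarPeled04} proved that real inputs need not have $L_\infty$ coresets of sublinear size when $j=k=2$. Subsequent work has therefore concentrated on \emph{integer} projective clustering, where $P\subseteq\{-\Delta,\dots,\Delta\}^d$. Edwards and Varadarajan~\cite{EV05} gave $L_\infty$ coresets whose size is polylogarithmic in $\Delta$ for fixed $d$ and $k$. Varadarajan and Xiao~\cite{VX12a,VX12b} converted such coresets into bounds on total sensitivity, which give coresets for sums of distances by importance sampling~\cite{LS10,FL11}. Their work and that of Feldman, Schmidt and Sohler~\cite{FSS20} also reduces the dependence on the ambient dimension. Coresets for Gaussian mixtures of arbitrary shape have been derived from these results~\cite{FKW19}.

Our starting point is the paper of Tukan, Wu, Zhou, Braverman and Feldman~\cite{TWZBF22}. For $k=1$ and an input contained in a $j$-flat, they construct an $L_\infty$ coreset with $O(j^2)$ points and approximation factor $O(j^{1.5})$, and they apply it to $M$-estimator regression. For general $k$ they state the size bound $(8j^3\log(d\Delta))^{O(jk)}$. This is polynomial in $d$ for constant $j$ and $k$, but it is exponential in $d$ for two hyperplanes. They close by raising the problem of lower bounds.

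The case $k=1$ is now well understood. Nearly optimal coresets are known for finite $z$; see Lin, Mirrokni and Woodruff~\cite{LMW26} and the references there. For the maximum distance to one hyperplane, Woodruff and Yasuda~\cite{WY22} maintain $O(d\log n)$ points of a stream with polynomially bounded integer coordinates, with approximation factor $O(\sqrt{d\log n})$. They also show that a factor $o(\sqrt{d/\log n})$ requires $\Omega(n)$ bits. Thus a polynomial factor is the natural target for high-dimensional $L_\infty$ coresets.

Earlier lower bounds do not exclude that target for several flats, nor do they exclude polynomial-size $(1+\eps)$-coresets for fixed finite $z$. They include an $\Omega(\log n)$ bound on total sensitivity~\cite{VX12b} and a sketching bound polynomial in $j$, $k$ and $1/\eps$~\cite{LWW21}. The indicator vectors of the $k$-subsets of $[j]$ give the elementary bound $\binom jk$, and roughly this many points suffice if one only has to distinguish zero cost from positive cost (Remark~\ref{rem:exact}). This leaves the following question.
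\begin{quote}
For fixed $k\ge 2$, does integer $(j,k)$-projective clustering have coresets of size $\poly(j,d,\log n,\log\Delta)$, at least if the approximation factor may be polynomial as well?
\end{quote}

\subsection{Our Contributions}
We answer the question in the negative. Throughout, logarithms are to base two and
\[
s=s(j):=2^{\frac1{40}\sqrt{\log\log j}},\qquad \xi=\xi(j):=2^{2^{s}}.
\]
The exponent $s$ grows faster than every power of $\log\log j$. Consequently $2^s$ grows faster than every power of $\log j$, and $\xi$ grows faster than every quasi-polynomial function of $j$.

\begin{theorem}[No polynomial-size coresets]\label{thm:coreset}
Let $j$ be sufficiently large, $2\le k\le 2^s$ and $d>j$. There is a set $P\subseteq\{0,1\}^d$ of $\lceil j^{ks}\rceil$ points, contained in a $j$-dimensional subspace, with the following properties for $(j,k)$-projective clustering.
\begin{enumerate}
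\item For every $z\in[1,\infty]$, every $L_z$ $\xi$-coreset of $P$ contains all of $P$.
\item For every $z\in[1,\infty)$, every point of $P$ has sensitivity at least $1/2$.
\end{enumerate}
\end{theorem}

For constant $k$ this instance has $\Delta=1$ and $\log n=(\log j)^{1+o(1)}$, and we may take $d=j+1$. It therefore rules out every bound of the form $\poly(j,d,\log n,\log\Delta)$. Table~\ref{tab:summary} compares the theorem with the settings in which polynomial size is achievable. Summaries other than weighted subsets do not help.

\begin{theorem}[No polynomial-size sketches]\label{thm:sketch}
Let $j,k,d$ be as in Theorem~\ref{thm:coreset} and let $z\in[1,\infty]$. Suppose a randomized data structure, built from any $A\subseteq\{0,1\}^d$, returns for each fixed query a $\xi$-approximation of its $L_z$ cost on $A$ with probability at least $2/3$. Then it uses $\Omega(j^{ks})$ bits.
\end{theorem}

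Nor does it help to give up on answering all queries.

\begin{theorem}[Estimating the optimum in a stream]\label{thm:stream}
Let $z\in[1,\infty]$. Suppose a one-pass algorithm reads points of $\mathbb{Z}^{j+1}$ whose coordinates have $O(j^2\log j)$ bits, and with probability at least $2/3$ returns a $\xi$-approximation of the optimal $L_z$ cost of two hyperplanes. Then it uses $\Omega(j^{2s})$ bits on streams of length $O(j^{2s})$.
\end{theorem}

Theorem~\ref{thm:regression} gives the corresponding bound for mixtures of $k\ge2$ linear regressions with Boolean features. It covers least squares and the Cauchy, Welsch, Huber, Geman--McClure, Tukey, $L_1-L_2$ and Fair losses.

\begin{table}[t]
\centering
\caption{Coreset sizes for Boolean inputs contained in a $j$-flat.}\label{tab:summary}
\medskip
\begin{tabular}{lllll}
\toprule
Flats & Objective & Approximation & Size & Reference\\
\midrule
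$k=1$ & $L_\infty$ & $O(j^{1.5})$ & $O(j^2)$ & \cite{TWZBF22}\\
$k=1$ & $L_z$, fixed $z<\infty$ & $1+\eps$ & $\poly(j/\eps)$ & e.g.\ \cite{LMW26}\\
any $k$ & any $L_z$ & zero versus positive & at most $\binom{j+k}{k}$ & Remark~\ref{rem:exact}\\
$2\le k\le2^s$ & any $L_z$ & any quasi-polynomial & at least $j^{ks}$ & Theorem~\ref{thm:coreset}\\
\bottomrule
\end{tabular}
\end{table}

\medskip\noindent\textbf{Techniques.}
All of these results follow from one statement about polynomials. Here $\one$ denotes the all-ones vector.

\begin{theorem}[Two polynomials that isolate a vertex]\label{thm:poly}
For every integer $T\ge10$ there are a positive integer $M\le2^{3T^2}$ and functions $F,G:\{0,1\}^M\to\R$ of degree at most $(23/24)^TM$ such that $F(\one)=G(\one)=1$ and, for every $x\ne\one$,
\[
G(x)=0\qquad\text{or}\qquad |F(x)|\le 2^{-2^{2^T}}.
\]
\end{theorem}

If the second alternative were $F(x)=0$, then $FG$ would be the $\AND$ function, and we would have $\deg F+\deg G\ge M$. Theorem~\ref{thm:poly} shows that this inequality is destroyed by errors far smaller than $2^{-M}$. The reason is the long chain of identities $(-\frac12)^\alpha+2(-\frac12)^{\alpha+1}=0$. Each identity involves only three summands, yet together they link the number $1$ to a number that is almost $0$. We use the chain to compute $\AND$ with a constant-factor saving in degree, in such a way that a second polynomial of much lower degree is tiny wherever the first one errs. We then apply this saving recursively.

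Pairs of low-degree polynomials that jointly isolate a vertex are familiar in modular arithmetic. They appear in the work of Barrington, Beigel and Rudich~\cite{BBR94} and, as explained by Gopalan~\cite{Gopalan14}, underlie the constructions of Frankl and Wilson~\cite{FW81}, Alon~\cite{Alon98} and Grolmusz~\cite{Grolmusz00}. Our passage from polynomials to vectors in Section~\ref{sec:points} is Grolmusz's. The new ingredient is a pair over the reals alone, with smallness taking the place of divisibility. In looking for it we were guided by Sherstov's use of linear forms with large weights to defeat low-degree polynomials~\cite{Sherstov13}. The symmetrization in Lemma~\ref{lem:base} is classical polarization.

\subsection{Preliminaries}
We write $[n]=\{1,\dots,n\}$ and use bold letters for points and vectors in Euclidean space. For a query $\calF$, let $\dist(\bp,\calF)$ be the Euclidean distance from $\bp$ to the union of its flats. For $z\in[1,\infty]$ and a finite set $C$ with weights $u:C\to[0,\infty)$, put
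\[
\cost_z(C,u,\calF):=\big\|\big(u(\bp)\dist(\bp,\calF)\big)_{\bp\in C}\big\|_z .
\]
We omit $u$ when all weights are $1$. A number $Z$ is a \emph{$\xi$-approximation} of $V$ if $V/\xi\le Z\le\xi V$.

\begin{definition}[$L_z$ coreset]
A weighted subset $(C,u)$ of $P$ is an $L_z$ $\xi$-coreset if $\cost_z(C,u,\calF)$ is a $\xi$-approximation of $\cost_z(P,\calF)$ for every query $\calF$.
\end{definition}

A coreset for the sum of $z$-th powers of distances is a coreset in this sense, once its weights are replaced by their $z$-th roots. Our lower bounds therefore hold under both conventions.

\begin{definition}[Sensitivity]
For $z<\infty$, the sensitivity of $\bp\in P$ is the supremum of $\dist(\bp,\calF)^z/\cost_z(P,\calF)^z$ over all queries of positive cost. The total sensitivity is the sum of these values over $P$.
\end{definition}

Every function $\{0,1\}^D\to\R$ is represented by a unique multilinear polynomial, and its degree is the degree of that polynomial. Replacing a polynomial by its multilinear representative does not increase the degree. The characters $\chi_I(x)=\prod_{i\in I}(2x_i-1)$, for $I\subseteq[D]$, are pairwise orthogonal, and those with $|I|\le t$ span the functions of degree at most $t$. We write $\AND(x)=\prod_i x_i$. We use two standard results.

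\begin{lemma}[\cite{NS94}]\label{lem:support}
A nonzero function on $\{0,1\}^D$ of degree at most $t$ is nonzero on at least $2^{D-t}$ points.
\end{lemma}

\begin{theorem}[Indexing, \cite{KNR99}]\label{thm:index}
Suppose Alice holds a subset $A$ of a fixed $n$-element set and Bob holds an element $\bp$ of that set. If one randomized message from Alice lets Bob decide whether $\bp\in A$ with probability at least $2/3$ on every input, then the message has $\Omega(n)$ bits in the worst case, even with shared randomness.
\end{theorem}

For $2\le k\le2^s$ we fix the parameters
\[
n:=\lceil j^{ks}\rceil,\qquad \delta:=2^{-\lceil2^{4s}\rceil}.
\]
For large $j$ we have $\log j\le2^s\le\sqrt j$, $\log n\le2^{3s}$ and $1/\delta\le2^j$. Taking logarithms shows that for all constants $c,\rho>0$ and all sufficiently large $j$, uniformly in $k$,
\begin{equation}\label{eq:slack}
c\,\xi^2\,n\,(k\delta)^\rho<1 .
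\end{equation}

\section{LOWER BOUNDS FOR PROJECTIVE CLUSTERING}
Section~\ref{sec:base} contains the base case, which saves a constant factor in degree. Section~\ref{sec:rec} iterates it to prove Theorem~\ref{thm:poly}. Section~\ref{sec:points} turns the polynomials into points and flats.

\subsection{The Base Case: Saving a Constant Factor}\label{sec:base}
We first find many functions that agree with $\AND$ outside pairwise disjoint error sets and have noticeably smaller degree.

\begin{lemma}[Disjoint error sets]\label{lem:disjoint}
Let $D$ be a positive multiple of $8$ and let $K=2^{D/4}$. There are pairwise disjoint sets $X_0,\dots,X_{K-1}\subseteq\{0,1\}^D\setminus\{\one\}$ and functions $h_0,\dots,h_{K-1}$ of degree at most $7D/8$ such that $h_\alpha(x)=\AND(x)$ for all $x\notin X_\alpha$.
\end{lemma}
\begin{proof}
Let $t=D/8$ and let $V$ be the space of functions of degree at most $t$. Then
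\[
\dim V=\sum_{i\le t}\binom Di\le(8e)^{D/8}\le2^{9D/16}.
\]
We choose the sets one at a time, each of size $\dim V$. Before $X_\alpha$ is chosen, the earlier sets and the point $\one$ occupy at most $K\dim V\le2^{13D/16}<2^{D-t}$ points. By Lemma~\ref{lem:support}, no nonzero member of $V$ vanishes on all the remaining points. The evaluation functionals at the remaining points therefore span the dual of $V$. Let $X_\alpha$ be a set of remaining points whose functionals form a basis.

Expanding evaluation at $\one$ in this basis gives a function $\mu_\alpha$, supported on $X_\alpha$, with
\[
\phi(\one)=\sum_x\mu_\alpha(x)\phi(x)\qquad\text{for all }\phi\in V.
\]
Equivalently, $\AND-\mu_\alpha$ is orthogonal to every $\chi_I$ with $|I|\le t$. Set $h_\alpha=\chi_{[D]}\cdot(\AND-\mu_\alpha)$. Since $\chi_{[D]}\chi_I=\chi_{[D]\setminus I}$, the function $h_\alpha$ is orthogonal to every $\chi_I$ with $|I|\ge D-t$, and so $\deg h_\alpha\le7D/8$. Since $\chi_{[D]}(\one)=1$, we have $h_\alpha=\AND-\chi_{[D]}\mu_\alpha$, which equals $\AND$ outside $X_\alpha$.
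\end{proof}

The next lemma is the heart of the construction. Assign to a formal variable $y_\alpha$ the weight $\omega_\alpha=(-1/2)^\alpha$, and to a monomial $y^\nu=\prod_\alpha y_\alpha^{\nu_\alpha}$ the weight $\omega(\nu)=\sum_\alpha\nu_\alpha\omega_\alpha$. What matters is that the degree bound below does not depend on $K$.

\begin{lemma}[A nearly homogeneous polynomial]\label{lem:taylor}
For all integers $K\ge2$ and $\Gamma\ge1$ there is a real polynomial $W(y_0,\dots,y_{K-1})$ of degree at most $3\Gamma$, with no constant term, such that:
\begin{enumerate}
\item every monomial $y^\nu$ of $W$ satisfies $|\omega(\nu)-1|\le\Gamma2^{1-K}$;
\item when $1-W$ is expanded in the variables $1-y_0,\dots,1-y_{K-1}$, every term has degree at least $\Gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Define the monomials
\[
m_\alpha(y)=y_\alpha y_{\alpha+1}^2\quad(0\le\alpha\le K-2),\qquad m_{K-1}(y)=y_{K-1}.
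\]
The last has weight $\pm2^{1-K}$ and all the others have weight $0$. Near $y=\one$ we have
\begin{equation}\label{eq:telescope}
\prod_{\alpha=0}^{K-1}m_\alpha(y)^{(-2)^\alpha}=y_0,
\end{equation}
because for $\alpha\ge1$ the exponent of $y_\alpha$ on the left is $(-2)^\alpha+2(-2)^{\alpha-1}=0$.

The function $\Phi(\zeta)=\prod_\alpha\zeta_\alpha^{-(-2)^\alpha}$ is analytic near $\zeta=\one$. Let $S$ be its Taylor polynomial at $\one$ of total degree at most $\Gamma-1$. With $m=(m_0,\dots,m_{K-1})$, define
\[
W(y)=y_0\,S(m(y)).
\]
Every monomial of $W$ is $y_0$ times a product of at most $\Gamma-1$ of the $m_\alpha$, with repetitions allowed. It therefore has degree between $1$ and $3\Gamma$, and its weight is within $\Gamma2^{1-K}$ of $\omega_0=1$. This proves the first property.

By \eqref{eq:telescope} we have $y_0\Phi(m(y))=1$ near $\one$. Hence, as $y\to\one$,
\[
1-W(y)=y_0\,(\Phi-S)(m(y))=O\big(\|m(y)-\one\|^\Gamma\big)=O\big(\|y-\one\|^\Gamma\big).
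\]
Since $1-W$ is a polynomial, this proves the second property.
\end{proof}

For example, $K=3$ and $\Gamma=2$ give $W=4y_0-y_0^2y_1^2+2y_0y_1y_2^2-4y_0y_2$. Its monomials have weights $1,1,1,\frac54$, and at $\one$ it has value $1$ and gradient $0$.

We now combine the two lemmas by letting $y_\alpha$ stand for the error of $h_\alpha$.

\begin{lemma}[Base case]\label{lem:base}
Let $D$ be a positive multiple of $8$ and let $\Gamma\ge1$ be an integer. Put $K=2^{D/4}$, $r=3\Gamma$ and $b=rD$. There are functions $f,g:\{0,1\}^b\to\R$ with $f(\one)=g(\one)=1$ such that:
\begin{enumerate}
\item $\deg g\le\frac{23}{24}b$ and $\deg f\le D$;
\item $|f(x)|\le r+1$ for all $x$;
\item if $g(x)\ne\AND(x)$, then $|f(x)|\le\Gamma2^{1-K}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Split $x$ into blocks $x^1,\dots,x^r\in\{0,1\}^D$. Take $X_\alpha,h_\alpha$ from Lemma~\ref{lem:disjoint} and $W$ from Lemma~\ref{lem:taylor}. Let $E$ denote $\AND$ on one block, and let $Y_\alpha=E-h_\alpha$. The function $Y_\alpha$ is supported on $X_\alpha$.

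\medskip\noindent\textbf{The function $f$.}
Let $v:\{0,1\}^D\to\R$ equal $\omega_\alpha$ on $X_\alpha$ for each $\alpha$, and $0$ elsewhere. This is well defined because the sets are disjoint. Put
\[
f(x)=1-\sum_{i=1}^r v(x^i).
\]
Each summand depends on $D$ bits, has absolute value at most $1$, and vanishes at $\one$. So $\deg f\le D$, $|f|\le r+1$ and $f(\one)=1$.

\medskip\noindent\textbf{The function $g$.}
We define a linear map $\calS$ from polynomials in $y$ of degree at most $r$ to functions on $\{0,1\}^b$. On a monomial of degree $a\le r$, set
\begin{equation}\label{eq:sym}
\calS(y_{\alpha_1}\cdots y_{\alpha_a})(x)=\frac1{r!}\sum_{\pi}\ \prod_{i=1}^aY_{\alpha_i}(x^{\pi(i)})\prod_{i=a+1}^rE(x^{\pi(i)}),
\end{equation}
where $\pi$ ranges over the permutations of $[r]$. The right side does not depend on the order of $\alpha_1,\dots,\alpha_a$. For an affine form $\ell=c+\sum_\alpha c_\alpha y_\alpha$, write $\widehat\ell=cE+\sum_\alpha c_\alpha Y_\alpha$. Then any $r$ affine forms satisfy
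\begin{equation}\label{eq:polar}
\calS(\ell_1\cdots\ell_r)(x)=\frac1{r!}\sum_\pi\prod_{i=1}^r\widehat{\ell_i}(x^{\pi(i)}).
\end{equation}
Indeed, both sides are linear in each $\ell_i$, and by \eqref{eq:sym} they agree when every $\ell_i$ is one of $1,y_0,\dots,y_{K-1}$. Since $\deg W\le r$, we may define
\[
g=\calS(1-W).
\]

\medskip\noindent\textbf{The degree of $g$.}
By the second property in Lemma~\ref{lem:taylor}, $1-W$ is a linear combination of products $\ell_1\cdots\ell_r$ in which at least $\Gamma$ factors have the form $1-y_\alpha$ and the others equal $1$. We have $\widehat{1-y_\alpha}=h_\alpha$, of degree at most $7D/8$, and $\widehat1=E$, of degree $D$. Equation \eqref{eq:polar} now gives
\[
\deg g\le rD-\Gamma D/8=\tfrac{23}{24}\,b .
\]

\medskip\noindent\textbf{The errors of $g$.}
Since $\calS(1)=\AND$, we have $\AND-g=\calS(W)$. Suppose $g(x)\ne\AND(x)$. Then some monomial $y^\nu$ of $W$ has $\calS(y^\nu)(x)\ne0$, so one of the products in \eqref{eq:sym} is nonzero. The supports of $E,Y_0,\dots,Y_{K-1}$ lie in the disjoint sets $\{\one\},X_0,\dots,X_{K-1}$. It follows that for each $\alpha$ exactly $\nu_\alpha$ blocks of $x$ lie in $X_\alpha$, and that all other blocks equal $\one$. Therefore
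\[
|f(x)|=|1-\omega(\nu)|\le\Gamma2^{1-K}.
\]
Finally, $\nu\ne0$ because $W$ has no constant term, and so $x\ne\one$. This shows that $g(\one)=\AND(\one)=1$.
\end{proof}

\subsection{The Recursive Construction}\label{sec:rec}
We compose $g$ with itself along a tree, and multiply together one copy of $f$ for each internal node. The savings in $g$ multiply from level to level, whereas the costs of $f$ only add.

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Apply Lemma~\ref{lem:base} with $\Gamma=2^T$ and $D=2^{T+3}$, so that
\[
r=3\cdot2^T,\qquad b=24\cdot4^T,\qquad K=2^{2^{T+1}}.
\]
We regard $f$ and $g$ as multilinear polynomials, which can be evaluated at real arguments. Let $M=b^T\le2^{3T^2}$, and place the $M$ variables at the leaves of a complete $b$-ary tree of height $T$.

For a node $v$, let $A_v$ be the product of the variables in its subtree. For a leaf $v$, let $G_v=A_v$. For an internal node $v$ with children $v_1,\dots,v_b$, let
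\[
G_v=g(G_{v_1},\dots,G_{v_b}),\qquad F_v=f(A_{v_1},\dots,A_{v_b}).
\]
Define $G=G_{\mathrm{root}}$ and $F=\prod_{v\text{ internal}}F_v$. Both equal $1$ at $\one$.

\medskip\noindent\textbf{Degrees.}
We have $\deg G\le(\deg g)^T\le(23/24)^TM$. There are $b^{T-h}$ nodes at height $h\in[T]$, and each has $\deg F_v\le Db^{h-1}$. Hence
\[
\deg F\le TDb^{T-1}=\frac{T}{3\cdot2^T}\,M\le(23/24)^TM .
\]

\medskip\noindent\textbf{Isolation.}
Let $x\ne\one$ be a point of the cube with $G(x)\ne0$. If every internal node $v$ satisfied
\[
g(A_{v_1}(x),\dots,A_{v_b}(x))=A_v(x),
\]
then induction on the height would give $G_v(x)=A_v(x)$ for all $v$, and in particular $G(x)=0$. So the equality fails at some node $v$. The arguments $A_{v_i}(x)$ are Boolean and their product is $A_v(x)$, so Lemma~\ref{lem:base} gives $|F_v(x)|\le\Gamma2^{1-K}$. There are fewer than $M$ other factors of $F$, each of absolute value at most $r+1\le2^{T+2}$. Thus
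\[
|F(x)|\le2^{\,T+1+(T+2)M-K}.
\]
For $T\ge10$ we have $T+1+(T+2)M\le2^{4T^2}\le2^{2^T}$, while $K\ge2\cdot2^{2^T}$. The claimed bound on $|F(x)|$ follows.
\end{proof}

\subsection{From Polynomials to Points and Flats}\label{sec:points}
The next lemma is the form of the construction that all our lower bounds use.

\begin{lemma}[Isolated Boolean points]\label{lem:points}
Let $j$ be sufficiently large and $2\le k\le2^s$. There is a set $P\subseteq\{0,1\}^j$ of $n$ points such that for every $\bp\in P$ there are $\bw_1,\dots,\bw_k\in\R^j$ with
\[
\ip{\bw_i}{\bp}=1\ \text{ for all }i\in[k],\qquad
\min_{i\in[k]}|\ip{\bw_i}{\bq}|\le\delta\ \text{ for all }\bq\in P\setminus\{\bp\}.
\]
\end{lemma}
\begin{proof}
Let $T=\lfloor\frac12\sqrt{\log\log j}\rfloor$ and $\theta=(23/24)^T$, and take $M,F,G$ from Theorem~\ref{thm:poly}. Since $(24/23)^{17}>2$, for large $j$ we have
\[
M\le(\log j)^{3/4}\le\tfrac14\log j,\qquad 1/\theta\ge2^{T/17}\ge24s,\qquad 2^T\ge s^{20}/2\ge4s .
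\]
The last estimate gives $2^{-2^{2^T}}\le\delta$. Let $N=\lfloor j^{1/(4\theta M)}\rfloor$. The number inside the floor is at least $2$, so $N\ge j^{1/(8\theta M)}$.

\medskip\noindent\textbf{Two vectors.}
We use one coordinate for each pair $(I,\beta)$ with $I\subseteq[M]$, $|I|\le\theta M$ and $\beta\in[N]^I$. The number of coordinates is at most $2^MN^{\theta M}\le\sqrt j$. For a word $\sigma\in[N]^M$, let $\bp_\sigma$ be the Boolean vector whose $(I,\beta)$ coordinate is $1$ exactly when $\sigma|_I=\beta$.

Let $Q=\sum_Ic_I\prod_{i\in I}x_i$ be a multilinear polynomial of degree at most $\theta M$. Define $\bw(Q,\sigma)$ to have $(I,\beta)$ coordinate $c_I$ if $\beta=\sigma|_I$, and $0$ otherwise. For any word $\tau$,
\[
\ip{\bw(Q,\sigma)}{\bp_\tau}=\sum_{I:\ \sigma|_I=\tau|_I}c_I=Q(e(\sigma,\tau)),
\]
where $e(\sigma,\tau)\in\{0,1\}^M$ indicates the positions at which $\sigma$ and $\tau$ agree. Note that $e(\sigma,\tau)=\one$ if and only if $\sigma=\tau$. Hence $\bw(F,\sigma)$ and $\bw(G,\sigma)$ both have inner product $1$ with $\bp_\sigma$. For $\tau\ne\sigma$, at least one of their inner products with $\bp_\tau$ has absolute value at most $\delta$. In particular, the $N^M\ge j^{1/(8\theta)}\ge j^{3s}$ points $\bp_\sigma$ are distinct.

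\medskip\noindent\textbf{General $k$.}
Let $t=\lfloor k/2\rfloor\ge k/3$. Form all concatenations $(\bp_{\sigma_1},\dots,\bp_{\sigma_t})$ and pad them with zeros to length $j$. This is possible because $t\le\sqrt j$. There are at least $j^{3st}\ge j^{ks}$ such points, and we let $P$ be any $n$ of them.

For the point indexed by $(\sigma_1,\dots,\sigma_t)$ and each $i\in[t]$, take the vectors $\bw(F,\sigma_i)$ and $\bw(G,\sigma_i)$, placed in the $i$-th group of coordinates and extended by zeros. If $k$ is odd, repeat one vector. Any other point has a different word in some group, and then one of the two vectors of that group gives the required bound.
\end{proof}

From now on $P$ is the set from Lemma~\ref{lem:points}. We view it as a subset of $\R^d$, for $d>j$, by appending zeros. For $\bw\in\R^j$ and $\lambda>0$, define the $j$-dimensional subspace
\[
H_\lambda(\bw)=\{(\bx,\lambda\ip{\bw}{\bx}):\bx\in\R^j\}\subseteq\R^{j+1}\subseteq\R^d .
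\]
For every $\bq\in\R^j$,
\begin{equation}\label{eq:dist}
\dist\big((\bq,0),H_\lambda(\bw)\big)=\frac{\lambda|\ip{\bw}{\bq}|}{\sqrt{1+\lambda^2\|\bw\|_2^2}} .
\end{equation}
Given $\bp\in P$ and its vectors $\bw_1,\dots,\bw_k$, choose $\lambda>0$ with $\lambda\|\bw_i\|_2\le1$ for all $i$. Let $\calF_\bp$ be the query $H_\lambda(\bw_1),\dots,H_\lambda(\bw_k)$, and put $a_\bp=\dist(\bp,\calF_\bp)$. By \eqref{eq:dist} we have $a_\bp\ge\lambda/2>0$ and
\begin{equation}\label{eq:isolate}
\dist(\bq,\calF_\bp)\le\lambda\delta\le2\delta a_\bp\qquad\text{for all }\bq\in P\setminus\{\bp\}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:coreset}]
By \eqref{eq:slack} we have $4\xi^2n\delta<1$. So \eqref{eq:isolate} implies $a_\bp\le\cost_z(P,\calF_\bp)\le2a_\bp$ for every $\bp\in P$ and every $z\in[1,\infty]$.

Let $(C,u)$ be an $L_z$ $\xi$-coreset. For $\bq\in C$, the query $\calF_\bq$ gives
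\[
u(\bq)a_\bq\le\cost_z(C,u,\calF_\bq)\le2\xi a_\bq,
\]
so all weights are at most $2\xi$. If some $\bp\in P$ were missing from $C$, we would have
\[
\cost_z(C,u,\calF_\bp)\le n\cdot2\xi\cdot2\delta a_\bp<a_\bp/\xi\le\cost_z(P,\calF_\bp)/\xi,
\]
a contradiction. For finite $z$, the query $\calF_\bp$ also shows that the sensitivity of $\bp$ is at least $1/(1+n(2\delta)^z)\ge1/2$.
\end{proof}

\begin{remark}[Exact covering has small certificates]\label{rem:exact}
The small nonzero distances in \eqref{eq:isolate} cannot be made zero, by a standard argument (see, e.g., \cite{JP19}). Suppose the input lies in a flat of dimension $m$, and fix affine coordinates on that flat. Scan the input, and keep a point if its vector of monomials of degree at most $k$ is not spanned by those of the points already kept. At most $\binom{m+k}{k}$ points are kept, and every polynomial of degree at most $k$ that vanishes on them vanishes on the whole input.

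Now suppose that $k$ flats cover the kept points but miss an input point $\bp$. For each flat choose an affine function that vanishes on it but not at $\bp$. The product of these functions vanishes on the kept points but not at $\bp$, which is impossible. Hence the kept points have cost zero for exactly the same queries as the input. In particular, for fixed $k$, one pass and $\poly(d,\log\Delta)$ space suffice to decide whether the optimal cost is zero.
\end{remark}

\section{APPLICATIONS}
Each of the following results is a reduction from Theorem~\ref{thm:index}, in which Alice holds $A\subseteq P$ and Bob holds $\bp\in P$.

\medskip\noindent\textbf{Arbitrary sketches.}
The next proof covers, for instance, coresets with negative weights, additive offsets or points outside the input, when size is measured in bits.

\begin{proof}[Proof of Theorem~\ref{thm:sketch}]
Alice sends the data structure for $A$, and Bob queries it with $\calF_\bp$. If $\bp\in A$, the cost is at least $a_\bp$. Otherwise it is at most $2n\delta a_\bp$, by \eqref{eq:isolate}. Since $2\xi^2n\delta<1$, a $\xi$-approximation distinguishes the two cases. The data structure therefore has $\Omega(n)$ bits.
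\end{proof}

\medskip\noindent\textbf{Mixed $M$-estimator regression.}
Let $\Psi:[0,\infty)\to[0,\infty)$ be a loss function. Given a set $Q$ of labeled points $(\bx,y)\in\R^j\times\R$, mixed regression with $k$ components asks for
\[
\mathrm{OPT}_\Psi(Q)=\inf_{\bw_1,\dots,\bw_k\in\R^j}\ \sum_{(\bx,y)\in Q}\ \min_{i\in[k]}\Psi\big(|\ip{\bw_i}{\bx}-y|\big).
\]
We call $\Psi$ \emph{admissible} if it is non-decreasing, $\Psi(1/2)>0$, and there are constants $c,\rho>0$ with $\Psi(x)\le cx^\rho$ on $[0,1]$. Every power $x^\rho$ with $\rho>0$ is admissible. So are the Cauchy, Welsch, Huber, Geman--McClure, Tukey, $L_1-L_2$ and Fair losses considered in~\cite{TWZBF22}, with $\rho=2$, for any fixed positive scale parameter.

\begin{theorem}[Mixed regression]\label{thm:regression}
Fix an admissible $\Psi$, let $j$ be sufficiently large, and let $2\le k\le2^s$. Suppose a one-pass algorithm reads $Q\subseteq\{0,1\}^j\times\{0,\dots,k\}$ and returns a $\xi$-approximation of $\mathrm{OPT}_\Psi(Q)$ with probability at least $2/3$. Then it uses $\Omega(j^{ks})$ bits. The same holds if the sum over $Q$ is replaced by a maximum.
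\end{theorem}
\begin{proof}
Alice inserts $(\bq,0)$ for each $\bq\in A$ and sends the memory state. Bob inserts $(\bp,1),\dots,(\bp,k)$.

If $\bp\in A$, then $\bp$ occurs with $k+1$ different integer labels. Each of the $k$ predictions at $\bp$ is at distance less than $1/2$ from at most one label. Hence the optimum is at least $\Psi(1/2)$.

If $\bp\notin A$, use the regressors $\bw_1,2\bw_2,\dots,k\bw_k$, with $\bw_i$ from Lemma~\ref{lem:points}. They fit Bob's points exactly and leave a residual of at most $k\delta\le1$ on each of Alice's points. Hence the optimum is at most $cn(k\delta)^\rho$, which is less than $\Psi(1/2)/\xi^2$ by \eqref{eq:slack}.

Both estimates hold for the sum and for the maximum, so in either case Bob learns whether $\bp\in A$.
\end{proof}

\medskip\noindent\textbf{The optimal cost of two hyperplanes.}
The set $P$ lies in one hyperplane of $\R^{j+1}$, so its optimal cost is zero. To make the optimum informative, Bob adds a few points that force every good solution to be close to a query of his choice.

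\begin{lemma}[Forcing the query]\label{lem:force}
Let $k=2$, $d=j+1$ and $\bp\in P$. There are $\lambda>0$ and a set $B\subseteq\mathbb{Z}^{j+1}$ of at most $8j$ points, whose coordinates have $O(j^2\log j)$ bits, such that:
\begin{enumerate}
\item some pair of hyperplanes covers $B$ and is within $\lambda\delta$ of $(\bq,0)$ for every $\bq\in P\setminus\{\bp\}$;
\item no pair of hyperplanes is within $\lambda/20$ of every point of $B\cup\{(\bp,0)\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Negate the second vector given by Lemma~\ref{lem:points}. We obtain a partition $P\setminus\{\bp\}=P_1\cup P_2$ and vectors $\bw_1,\bw_2$ with
\[
\ip{\bw_1}{\bp}=1,\qquad\ip{\bw_2}{\bp}=-1,\qquad|\ip{\bw_a}{\bq}|\le\delta\quad(a\in\{1,2\},\ \bq\in P_a).
\]
For each $a$, the constraints on $\bw_a$ define a nonempty polyhedron. A minimal face of it is the solution set of at most $j$ independent equations with coefficients in $\{0,1\}$ and right sides in $\{\pm1,\pm\delta\}$. Since $1/\delta\le2^j$ is an integer, Cramer's rule lets us assume that $\bw_a$ is an integer vector divided by an integer, with all these integers of magnitude $2^{O(j\log j)}$. Choose a positive integer $\Lambda=2^{O(j\log j)}$ with $\Lambda\ge\max_a\|\bw_a\|_2$, and put $\lambda=1/\Lambda$ and $\tau=\lambda/20$.

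Let $\bv_i=(1,i,\dots,i^{j-1})$ for $i\in[2j-1]$. Any $j$ of these vectors form an invertible integer Vandermonde matrix, and the entries of its inverse have magnitude at most $\kappa=j!\,(2j)^{j^2}$. Choose an integer $R\ge2j^2\kappa$, with $R=2^{O(j^2\log j)}$, such that $R\lambda\bw_1$ and $R\lambda\bw_2$ are integer vectors. Define
\[
B=\big\{\mu R\,(\bv_i,\lambda\ip{\bw_a}{\bv_i}):\ \mu\in\{-1,0,1\},\ i\in[2j-1],\ a\in\{1,2\}\big\}.
\]
This set has the stated size and bit length. The pair $H_\lambda(\bw_1),H_\lambda(\bw_2)$ has the first property, by \eqref{eq:dist}.

For the second property, suppose every point of $B$ is within $\tau$ of one of two given hyperplanes. Fix $a\in\{1,2\}$. For each $i$, one of the hyperplanes is within $\tau$ of at least two of the three points indexed by $(a,i)$. So one hyperplane, which we call $H^{(a)}$, has this property for at least $j$ indices $i$. Write the signed distance to $H^{(a)}$ as
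\[
\phi(\bx,y)=\ip{\bu}{\bx}+u_0y+c,\qquad\|\bu\|_2^2+u_0^2=1,
\]
and put $\bt=\bu+\lambda u_0\bw_a$. At the three points indexed by $(a,i)$, the function $\phi$ takes the values $c+\mu R\ip{\bt}{\bv_i}$. If two of these have absolute value at most $\tau$, then $|c|\le\tau$ and $|\ip{\bt}{\bv_i}|\le2\tau/R$. This happens for $j$ indices, and inverting their Vandermonde matrix gives $\|\bt\|_1\le j^2\kappa\cdot2\tau/R\le\tau$.

It follows that $1\le\|\bu\|_2+|u_0|\le\tau+2|u_0|$, and so $|u_0|\ge2/5$. Let $y_a=\lambda\ip{\bw_a}{\bp}$, so that $y_1=20\tau$ and $y_2=-20\tau$. Since $\bp$ is Boolean,
\[
\phi(\bp,y)=u_0(y-y_a)+\ip{\bt}{\bp}+c,\qquad\text{where }|\ip{\bt}{\bp}+c|\le2\tau .
\]
Thus $H^{(a)}$ has distance at most $2\tau$ from $(\bp,y_a)$, at least $14\tau$ from $(\bp,-y_a)$, and at least $6\tau$ from $(\bp,0)$. The first two bounds show that $H^{(1)}\ne H^{(2)}$, so these are the two given hyperplanes. By the third bound, neither is within $\tau$ of $(\bp,0)$.
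\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stream}]
Alice inserts $(\bq,0)$ for each $\bq\in A$ and sends the memory state. Bob inserts the set $B$ of Lemma~\ref{lem:force}. The stream has at most $n+8j$ points. If $\bp\in A$, the optimal cost is at least $\lambda/20$. Otherwise it is at most $n\lambda\delta$. Bob knows $\lambda$, and $20\xi^2n\delta<1$ by \eqref{eq:slack}, so a $\xi$-approximation tells him which case holds. The memory state therefore has $\Omega(n)=\Omega(j^{2s})$ bits.
\end{proof}

\section{CONCLUSIONS AND FUTURE WORK}
Restricting the input to a grid makes projective clustering compressible when $j$ and $k$ are fixed. We have shown that it does not give polynomial compression when $j$ grows, even for two hyperplanes on the Boolean cube. Fitting one flat approximately and covering by two flats exactly both admit polynomial-size summaries, but fitting two flats approximately does not.

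Our bounds are asymptotic, and we have not optimized the constants. They also leave the true growth rate open: we do not know whether the exponent $2^{\Omega(\sqrt{\log\log j})}$ can be raised to a power of $\log j$. By the argument of Section~\ref{sec:points}, this would follow from a version of Theorem~\ref{thm:poly} with degree $M^{1-\Omega(1)}$ and comparably small error. Finally, our hard queries rely on very precise cancellations. It would be useful to identify mild conditions on the data or on the flats under which polynomial-size coresets do exist.

\end{document}
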